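# Sharp Limits on the Period-Average Interpretation of Fixed-Effects Models in Longitudinal Cluster Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Li (2026) showed that, in three standard balanced designs, the linear fixed-effects estimator of a constant effect targets the period-average treatment effect for the overlap population (P-ATO). This article gives sharp limits on how far that interpretation extends. We consider unadjusted working-independence analyses of effects that vary only by calendar period. Enrollment follows a cluster factor times a factor that may depend arbitrarily on the period and the current treatment, without selection bias. We prove a sharp lower bound on the period weights. Every period containing both arms receives positive weight in every complete longitudinal design, however strongly treatment changes enrollment. The limit differs from the enrollment-weighted P-ATO by at most $(1-\sqrt b)/(1+\sqrt b)$ times the range of the effects, where $b$ is the effective share of enrollment in periods without overlap. This constant cannot be improved. When enrollment has exactly the product form, the log-link fixed-effects rate ratio converges to a convex average of the period-specific rate ratios. Counterexamples show that convexity can fail if enrollment depends on exposure time or, for the log-link, if enrollment profiles differ between clusters. A further example shows that log-link g-computation can be inconsistent for a constant risk difference.

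## 1 Introduction

### 1.1 Period-specific effects in longitudinal cluster trials

Stepped-wedge (SW), parallel-with-baseline (PB) and crossover trials are commonly analyzed with one treatment coefficient, although the effect may change over time. When it changes with exposure time, that coefficient can have the wrong sign (Kenny et al., 2022; see also Halkiewicz and Alexeev, 2026).

Change over calendar time appears less harmful. Lee and Li (2026) showed that the linear fixed-effects coefficient then targets the P-ATO in the balanced versions of these three designs. They suggested that the conclusion carries over to other longitudinal designs, and stated a counterpart for the log-link.

Actual trials are seldom balanced. Sequences receive different numbers of clusters, and an unblinded intervention can change how many participants are enrolled. We ask how much of the period-average interpretation survives.

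### 1.2 Overlap weights versus fixed-effects weights

Lee, Turner and Kenny (2025) derived the period weights for mixed models in the standard SW design with equal sizes. Wang, Wang and Li (2024) allowed unequal allocation and sizes, with enrollment independent of treatment.

In econometrics, de Chaisemartin and D'Haultfœuille (2020) expressed fixed-effects weights through a regression residual, a representation that we use. They showed that individual cluster-periods can receive negative weight. Arkhangelsky et al. (2024) obtained the period weights for arbitrary randomized designs with regression weights that are constant within units. Fabre (2025) obtained a convex average from two-by-two comparisons when both potential outcomes have parallel trends. Wooldridge (1999) proved consistency of fixed-effects Poisson regression under a correct mean model.

Some condition on the cluster-period sizes is needed for positive period weights, as Section 6.1 shows. To our knowledge, positivity has not been established when those sizes depend on treatment. This case also governs the log-link model, whose implicit regression weights depend on treatment even when all sizes are equal.

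This article makes four contributions under the assumptions of Section 2. First, we prove an inequality for weighted two-way tables that gives sharp bounds on the period weights in every complete longitudinal design. Second, we find the largest possible distance from the overlap estimand, and construct SW designs that approach it. Third, we show that the log-link estimator averages the period-specific rate ratios with positive weights. Fourth, we construct examples that rule out three natural extensions. All proofs are in the Appendix.

## 2 Notation and Assumptions

There are $m$ clusters and $J$ periods. Cluster $i$ follows sequence $Z_i$, which takes finitely many values, each with positive probability. Let $D_{zj}\in\{0,1\}$ be the treatment of sequence $z$ in period $j$, and abbreviate $D_{Z_ij}$ to $D_{ij}$.

Throughout, the design is *longitudinal*: some period contains both arms, and some sequence changes arm. Equivalently, $D_{zj}$ is not the sum of a sequence term and a period term. The treatment pattern and the allocation are otherwise arbitrary.

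Let $N_{ij}$ and $\bar Y_{ij}$ be the cluster-period size and mean outcome. Write $\mathbf N_i=(N_{i1},\dots,N_{iJ})^\top$ and $N_{i+}=\sum_jN_{ij}$.

**B1.** (*Super-population sampling*) Clusters are independent and identically distributed, and $N_{ij}$ and $N_{ij}\bar Y_{ij}$ have finite second moments.

**B2.** (*Treatment-dependent enrollment*) There are positive constants $n_j(0),n_j(1)$ such that one of the following holds.

- i. (*Proportional*) $N_{ij}=M_i\,n_j(D_{ij})$ for a random $M_i>0$.
- ii. (*Multinomial*) Given $Z_i$ and $N_{i+}$, the vector $\mathbf N_i$ is multinomial with probabilities proportional to $n_j(D_{ij})$. Also, $P(N_{i+}\ge2\mid Z_i)>0$.

**B3.** (*Period-specific differences*) Whenever $N_{ij}>0$,
$$E[\bar Y_{ij}\mid Z_i,\mathbf N_i]=\xi(Z_i,\mathbf N_i)+\phi_j+\Delta_jD_{ij}.$$

**B4.** (*Period-specific ratios*) Outcomes are nonnegative and, for positive $\zeta$, $\mu_j(0)$ and $\mu_j(1)$,
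$$E[\bar Y_{ij}\mid Z_i,\mathbf N_i]=\zeta(Z_i,\mathbf N_i)\,\mu_j(D_{ij}).$$

Assumption B2 makes the design complete, but places no bound on $n_j(1)/n_j(0)$. Overall cluster size may depend on the sequence. Case ii includes independent Poisson enrollment with means $M_in_j(D_{ij})$ given $(M_i,Z_i)$.

We use B3 for the linear model and B4 for the log-link. In a randomized trial with period-specific effects and no selection bias, $E[\bar Y_{ij}\mid Z_i,\mathbf N_i]=\mu_j(D_{ij})$, where $\mu_j(0)$ and $\mu_j(1)$ are the marginal potential outcome means. Both mean equations then hold automatically, with $\Delta_j=\mu_j(1)-\mu_j(0)$. In a quasi-experimental trial, $\xi$ and $\zeta$ allow time-invariant confounding.

## 3 Overlap estimands under unequal enrollment

Define a probability vector $q$ on the sequences by
$$q_z\propto E[I\{Z_i=z\}M_i]\ \text{ under B2.i},\qquad q_z\propto\frac{E[I\{Z_i=z\}(N_{i+}-1)_+]}{\sum_ln_l(D_{zl})}\ \text{ under B2.ii}.$$
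The table
$$c_{zj}=q_z\,n_j(D_{zj})\tag{1}$$
is proportional to expected enrollment. Under B2.ii, it discounts one participant in each nonempty cluster.

Let $\pi_j=\sum_zq_zD_{zj}$ and $\lambda_j=\pi_j(1-\pi_j)$. The *overlap periods* are $\mathcal O=\{j:0<\pi_j<1\}$. With arm totals $c_j^1=\pi_jn_j(1)$ and $c_j^0=(1-\pi_j)n_j(0)$, put
$$\kappa_j=\frac{c_j^1c_j^0}{c_j^1+c_j^0},\qquad \Delta^{ATO}=\frac{\sum_{j\in\mathcal O}\kappa_j\Delta_j}{\sum_{j\in\mathcal O}\kappa_j}.$$
The weight $\kappa_j$ is the enrollment in period $j$ times the overlap tilting function (Li, Morgan and Zaslavsky, 2018). We call $\Delta^{ATO}$ the *enrollment-weighted P-ATO*.

The *effective size* of period $j$ is $\nu_j=\kappa_j/\lambda_j$ for $j\in\mathcal O$, and $\nu_j=\sum_zc_{zj}$ otherwise. It equals $n_j$ when $n_j(0)=n_j(1)=n_j$. The effective share of enrollment without overlap is
$$b=\frac{\sum_{j\notin\mathcal O}\nu_j}{\sum_{j=1}^J\nu_j}\in[0,1).$$
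With equal cluster-period sizes, $\Delta^{ATO}$ is the P-ATO of Lee and Li (2026), and $b$ is the fraction of periods in which all clusters are in the same arm.

## 4 Sharp bounds for the linear fixed-effects regression estimator

Let $\hat\beta_Z$ be the ordinary least squares coefficient in the working model
$$Y_{ijk}=\beta_{0j}+\beta_ZD_{ij}+\alpha_i+\epsilon_{ijk}.$$
Its limit is governed by an auxiliary regression. Let $(a,\gamma)$ minimize
$$\sum_{z,j}c_{zj}(D_{zj}-a_z-\gamma_j)^2.\tag{2}$$
For a nonempty proper set $S$ of sequences, define the *gap*
$$g(S)=E_q[a\mid S]-E_q[a\mid S^c].$$
For $j\in\mathcal O$, let $g_j$ be the gap of the set treated in period $j$, and put $W_j=\kappa_j(1-g_j)$.

**Lemma 1.** *Consider any longitudinal design and any table of the form (1) with positive entries. Then:*

*(a) every nonempty proper set $S$ satisfies $|g(S)|<1$ and $|g(S)|\le1-b$;*

*(b) $\sum_{j\in\mathcal O}\kappa_jg_j^2\le(1-b)\sum_{j\in\mathcal O}\kappa_jg_j$.*

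If $n_j(0)=n_j(1)=n_j$ for all $j$, part (a) is easy. One can then take $a_z=\sum_ln_lD_{zl}/\sum_ln_l$, which also gives
$$g_j=\frac{\sum_ln_l\operatorname{Cov}_q(D_j,D_l)}{\lambda_j\sum_ln_l}.\tag{3}$$
This formula fails when enrollment depends on treatment. Our proof instead multiplies the normal equations by a piecewise linear function of $a$, chosen so that the unknown enrollment ratios do not affect the sign of any term.

**Theorem 1.** *Under Assumptions B1–B3, as $m\to\infty$,*
$$\hat\beta_Z\xrightarrow{P}\underline\beta_Z=\frac{\sum_{j\in\mathcal O}W_j\Delta_j}{\sum_{j\in\mathcal O}W_j}.$$
*For every $j\in\mathcal O$,*
$$W_j>0\qquad\text{and}\qquad b\,\kappa_j\le W_j\le(2-b)\,\kappa_j.$$
*For each $b\in(0,1)$, neither constant can be improved.*

Under these assumptions, a treatment that is beneficial in every period has a beneficial limiting coefficient, however much it raises or lowers enrollment. The weights need not be the overlap weights, and the next theorem gives the worst discrepancy.

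**Theorem 2.** *Under Assumptions B1–B3,*
$$|\underline\beta_Z-\Delta^{ATO}|\le\frac{1-\sqrt b}{1+\sqrt b}\left(\max_{j\in\mathcal O}\Delta_j-\min_{j\in\mathcal O}\Delta_j\right).\tag{4}$$
*For every rational $b\in(0,1)$, the constant is approached as $J\to\infty$ by randomized SW designs with three sequences, equal cluster-period sizes, unequal allocation and unequal step lengths.*

For example, in a five-period SW trial with equal sizes, $b=2/5$. The discrepancy is then below 23% of the range of the effects for any allocation. As $b\to0$, it can approach the entire range. Hence the P-ATO interpretation does not extend to general longitudinal designs, even approximately.

For staggered designs with enrollment unaffected by treatment, the cases of exact agreement can be listed. The following result solves the weighting equation of Arkhangelsky et al. (2024) for the overlap target.

**Proposition 1.** *Assume B1–B3 with $n_j(0)=n_j(1)=n_j$, and suppose treatment is never withdrawn. Let $p_1<\dots<p_R$ be the distinct values of $\pi_j$ in $(0,1)$, and set $p_0=0$ and $p_{R+1}=1$. Then $\underline\beta_Z=\Delta^{ATO}$ for all effect vectors if and only if*
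$$\sum_{j:\pi_j=p_r}n_j\ \propto\ p_{r+1}-p_{r-1},\qquad r=1,\dots,R.$$

In the standard SW design with uniform $q$, this condition is $n_2=\dots=n_{J-1}$.

**Remark 1.** Under B1, B2.i and B3, the inequalities in Theorems 1 and 2 also hold with finitely many clusters, provided the realized design is longitudinal. Replace $\underline\beta_Z$ by the expectation of $\hat\beta_Z$ given all sequences and sizes, and use one row per cluster with $q_i\propto M_i$.

## 5 Beyond the linear model: rate ratios under the log-link

Now fit the working mean $\exp(\beta_{0j}+\beta_ZD_{ij}+\alpha_i)$ by Poisson quasi-likelihood with working independence. Write $\hat\theta=\exp(\hat\beta_Z)$, and let $\theta_j=\mu_j(1)/\mu_j(0)$ be the rate ratio in period $j$. The working model is misspecified whenever these ratios differ across overlap periods.

**Theorem 3.** *Under Assumptions B1, B2.i and B4, $\hat\theta$ converges in probability to a limit $\underline\theta$, and $m^{1/2}(\hat\theta-\underline\theta)$ is asymptotically normal. There are weights $\omega_j>0$, depending on the data distribution, such that*
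$$\underline\theta=\frac{\sum_{j\in\mathcal O}\omega_j\mu_j(1)}{\sum_{j\in\mathcal O}\omega_j\mu_j(0)}.\tag{5}$$
*In particular, $\min_{j\in\mathcal O}\theta_j\le\underline\theta\le\max_{j\in\mathcal O}\theta_j$.*

The limit is therefore a standardized rate ratio, in which both arms are averaged over the same distribution of periods. The result is exact and does not require small effects or small heterogeneity. Its proof applies Lemma 1 to a table containing the factor $\underline\theta^{\,D_{zj}}$, so the treatment-dependent case of the lemma is used even in a balanced trial.

## 6 Counterexamples

All three examples are randomized trials with period-specific effects and no selection bias. They are verified in Appendix D.

### 6.1 Enrollment that depends on exposure time

Randomize clusters to the sequences $(1,1,1)$, $(0,1,1)$ and $(0,0,0)$ with probabilities $2/3$, $1/6$ and $1/6$. Each cluster enrolls 40, 40 and 160 participants in the three periods, except that a cluster in its third period of exposure enrolls 10. Then
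$$\underline\beta_Z=\frac{10\Delta_1-\Delta_2+6\Delta_3}{15}.$$
The positive effects $(1,20,1)$ give the limit $-4/15$. Thus Theorem 1 cannot be extended from dependence on current treatment to dependence on exposure time.

### 6.2 Enrollment profiles that differ between clusters

There is a four-period staggered trial, with enrollment independent of treatment and potential outcomes, in which every $\theta_j\ge10$ but $\underline\theta<10$. Thus B2.i cannot be replaced in Theorem 3 by the non-informative enrollment assumption of Lee and Li (2026).

### 6.3 Log-link g-computation of a risk difference

Take the standard four-period SW design with equal allocation, equal sizes and binary outcomes. Let the control risks be $(0.1,0.7,0.1,0.1)$, and let treatment add the same $\Delta$ to each. The constant-effect g-computation estimator of Lee and Li (2026) has a probability limit $\Gamma(\Delta)$ with
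$$\Gamma(\Delta)/\Delta\longrightarrow32/23\qquad\text{as }\Delta\to0.$$
Small effects are overstated by about 39%, so their Theorem 2(a) does not hold as stated. Its proof treats the fitted control mean as independent of the sequence, whereas the fitted cluster intercept depends on both the sequence and the outcomes. The ratio interpretation in Theorem 3 remains valid here.

## 7 Discussion

Under B1–B3, the linear fixed-effects coefficient is a positively weighted period average in every complete longitudinal design. Its agreement with the overlap estimand is a special property of certain designs, and (4) bounds the disagreement using design and enrollment information alone. Under proportional enrollment, the log-link coefficient has a corresponding interpretation on the ratio scale.

The results have limitations. They concern models without covariates or cluster-period random effects, and they exclude effects that vary with exposure time. Treatment may change the number of participants, but B3 and B4 exclude selection bias that varies within a cluster. Finally, B2 is a sufficient condition. The examples rule out two natural relaxations of it, but do not characterize all enrollment mechanisms with positive weights.

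# Supplementary Materials

## A Proof of Lemma 1

### A.1 Normal equations

Let $e_{zj}=D_{zj}-a_z-\gamma_j$ be the residual in (2). The normal equations are
$$\sum_jc_{zj}e_{zj}=0\ \text{ for all }z,\qquad\sum_zc_{zj}e_{zj}=0\ \text{ for all }j.\tag{6}$$
For a function $h$ of the sequence, define $\mathcal E_j(h)=-\sum_zc_{zj}e_{zj}h_z$. The row equations give
$$\sum_j\mathcal E_j(h)=0.\tag{7}$$
The column equations and the pairwise formula for a covariance give
$$\mathcal E_j(h)=\frac1{\sum_zc_{zj}}\sum_{z<z'}c_{zj}c_{z'j}\{a_z-a_{z'}-(D_{zj}-D_{z'j})\}(h_z-h_{z'}).\tag{8}$$

Suppose $h$ is a strictly increasing function of $a$. A pair in the same arm then contributes a nonnegative term to (8), which vanishes only if $a_z=a_{z'}$.

For $j\in\mathcal O$, the pairs in different arms contribute in total
$$\mathcal C_j(h)=\kappa_jE_j[(a-a'-1)(h-h')].\tag{9}$$
Under $E_j$, the unprimed and primed sequences are independent. They are drawn from $q$ conditioned on treatment and on control in period $j$, respectively. This step uses (1): within each arm, $c_{zj}$ is proportional to $q_z$.

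Separately, taking $h_z=D_{zj}$ in (8) shows that
$$\sum_zc_{zj}e_{zj}D_{zj}=\kappa_j(1-g_j)=W_j\qquad(j\in\mathcal O).\tag{10}$$
For $j\notin\mathcal O$, this sum is zero by (6).

### A.2 Proof of part (a)

Since $g(S^c)=-g(S)$, it suffices to bound $g=g(S)$ when $g>0$.

*Step 1: the test function.* Let $p=q(S)$, and put
$$\tau=E_q[a\mid S]-pg=E_q[a\mid S^c]+(1-p)g.$$
Define $s_1=\{E_q(a-\tau)_+\}^{1/2}$ and $s_0=\{E_q(\tau-a)_+\}^{1/2}$. Restricting these expectations to $S$ and $S^c$ gives $s_1^2\ge p^2g$ and $s_0^2\ge(1-p)^2g$. Both are therefore positive, and
$$L:=(s_1+s_0)^2\ge g.$$
It suffices to prove $L<1$ and $L\le1-b$. Put
$$x=\frac{(a-\tau)_+}{s_1^2},\qquad y=\frac{(\tau-a)_+}{s_0^2},\qquad h=x-y.$$
Then $x,y\ge0$, $xy=0$ and $E_qx=E_qy=1$. The function $h$ is strictly increasing in $a$.

Since $a-\tau=s_1^2x-s_0^2y$ and $xy=x'y'=0$, expansion shows that any two sequences satisfy
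$$(a-a')(h-h')=\{s_1(x-x')+s_0(y-y')\}^2+L(xy'+x'y).\tag{11}$$

*Step 2: overlap periods.* Fix $j\in\mathcal O$. Let $\bar x_1,\bar y_1$ be the means of $x,y$ under $q$ in the treated arm, and $\bar x_0,\bar y_0$ those in the control arm. Since
$$\pi_j\bar x_1+(1-\pi_j)\bar x_0=\pi_j\bar y_1+(1-\pi_j)\bar y_0=1,$$
we have
$$\begin{aligned}E_j[h-h']&=(\bar x_1-\bar x_0)\{\pi_j\bar y_1+(1-\pi_j)\bar y_0\}-(\bar y_1-\bar y_0)\{\pi_j\bar x_1+(1-\pi_j)\bar x_0\}\\&=\bar x_1\bar y_0-\bar x_0\bar y_1.\end{aligned}$$
Combining this with (9) and (11), and dropping the square, gives
$$\mathcal C_j(h)\ge\kappa_j\{(L-1)\bar x_1\bar y_0+(L+1)\bar x_0\bar y_1\}.\tag{12}$$

*Step 3: $L<1$.* Suppose $L\ge1$. Every $\mathcal C_j(h)$ and every same-arm term in (8) is then nonnegative. By (7), they all vanish, so $a$ is constant within each arm of each period.

Because $g>0$, $a$ is not constant. Hence every period has both arms, $a$ takes exactly two values, and the arms of every period are its two level sets. If the treated arm of period $j$ had the lower value, both factors in (9) would be negative, giving $\mathcal C_j(h)>0$. The treated arm is therefore the upper level set in every period. No sequence changes arm, which is a contradiction.

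*Step 4: $L\le1-b$.* For $j\in\mathcal O$, we have $\bar x_1\le1/\pi_j$ and $\bar y_0\le1/(1-\pi_j)$. Since $L<1$, inequality (12) gives
$$\mathcal E_j(h)\ge-(1-L)\kappa_j/\lambda_j=-(1-L)\nu_j.$$
For $j\notin\mathcal O$, take two independent draws from $q$. Then (8) and (11) give
$$\mathcal E_j(h)=\tfrac12\nu_jE[(a-a')(h-h')]\ge L\nu_j.$$
Summing over $j$ and dividing by $\sum_j\nu_j$, equation (7) yields $0\ge Lb-(1-L)(1-b)$. This is $L\le1-b$. $\square$

### A.3 Proof of part (b)

Take $h=a$. For $j\notin\mathcal O$, equation (8) gives $\mathcal E_j(a)=\nu_j\operatorname{Var}_q(a)$. For $j\in\mathcal O$, equation (9) and Jensen's inequality give $\mathcal E_j(a)\ge\kappa_j(g_j^2-g_j)$.

The total variance is at least the between-arm variance, so $\operatorname{Var}_q(a)\ge\lambda_jg_j^2$ for $j\in\mathcal O$. Multiplying by $\nu_j$ and summing gives
$$\operatorname{Var}_q(a)\sum_{j\in\mathcal O}\nu_j\ge\sum_{j\in\mathcal O}\kappa_jg_j^2.$$
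Equation (7) now implies
$$0\ge\frac b{1-b}\sum_{j\in\mathcal O}\kappa_jg_j^2+\sum_{j\in\mathcal O}\kappa_j(g_j^2-g_j),$$
which is part (b). $\square$

## B Proofs for the linear fixed-effects estimator

### B.1 Proof of Theorem 1 and Remark 1

Put $\mathbf A_i=\operatorname{diag}(\mathbf N_i)-\mathbf N_i\mathbf N_i^\top/N_{i+}$, with $\mathbf A_i=0$ for an empty cluster. Let $\mathbf Q_z$ contain the indicators of periods $2,\dots,J$ and the treatment vector of sequence $z$. After the cluster intercepts are eliminated, the least squares equations are
$$\sum_i\mathbf Q_{Z_i}^\top\mathbf A_i(\bar{\mathbf Y}_i-\mathbf Q_{Z_i}\boldsymbol\beta)=0.$$
Empty cluster-periods do not contribute. Since $\mathbf A_i\mathbf 1=0$, the term $\xi$ in B3 drops out of the expected equations.

Let $\mathbf n_z=(n_j(D_{zj}))_j$ and $n_{z+}=\mathbf 1^\top\mathbf n_z$. With a constant of proportionality common to all $z$,
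$$E[I\{Z_i=z\}\mathbf A_i]\propto q_z\{\operatorname{diag}(\mathbf n_z)-\mathbf n_z\mathbf n_z^\top/n_{z+}\}.$$
This is immediate under B2.i. Under B2.ii, it follows from the multinomial identity
$$E[\mathbf A_i\mid Z_i=z,N_{i+}]=(N_{i+}-1)_+\{\operatorname{diag}(\mathbf p_z)-\mathbf p_z\mathbf p_z^\top\},\qquad\mathbf p_z=\mathbf n_z/n_{z+}.$$

The expected equations are thus those of a regression of $\phi_j+\Delta_jD_{zj}$ on sequence, period and treatment, with weights $c_{zj}$. They are linear, and they are nonsingular because the weights are positive and $D$ is not additive. By the law of large numbers, the estimator converges to their solution. The Frisch–Waugh–Lovell theorem, with (6) and (10), gives
$$\underline\beta_Z=\frac{\sum_{z,j}c_{zj}e_{zj}(\phi_j+\Delta_jD_{zj})}{\sum_{z,j}c_{zj}e_{zj}D_{zj}}=\frac{\sum_{j\in\mathcal O}W_j\Delta_j}{\sum_{j\in\mathcal O}W_j}.$$
Lemma 1(a) gives the bounds on $W_j$. The same formula, applied to the realized table with one row per cluster, gives the conditional expectation in Remark 1. Appendix B.2 applies to that table unchanged.

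For sharpness, consider two sequences. Eliminating $\gamma$ from (2) leaves $q_1q_2\sum_j\nu_j(D_{1j}-D_{2j}-a_1+a_2)^2$. Hence
$$a_1-a_2=\frac{\sum_j\nu_j(D_{1j}-D_{2j})}{\sum_j\nu_j}.$$
In a PB design this gives $g_j=1-b$, so $W_j=b\kappa_j$. Now append a period with the arms reversed, and let its effective size tend to zero while holding $b$ fixed. Its gap tends to $-(1-b)$, so $W_j/\kappa_j\to2-b$. $\square$

### B.2 Proof of Theorem 2

For $b=0$, inequality (4) holds because both quantities are convex averages. Suppose $b>0$.

Draw a period from $\mathcal O$ with probability proportional to $\kappa_j$. Let $G=g_j/(1-b)$ and $\bar G=EG$. Lemma 1 gives $G\le1$ and $EG^2\le\bar G$. Consequently,
$$0\le\bar G\le1,\qquad\operatorname{Var}(G)\le\bar G(1-\bar G).$$
By Theorem 1,
$$\underline\beta_Z-\Delta^{ATO}=\frac{(1-b)E[(\bar G-G)\Delta_j]}{1-(1-b)\bar G}.$$
Since $\bar G-G$ has mean zero, the expectation is at most $H=E(G-\bar G)_+$ times the range of the effects, in absolute value.

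Let $p=P(G>\bar G)$. Then $H=\operatorname{Cov}(G,I\{G>\bar G\})$, and
$$H\le p(1-\bar G),\qquad H^2\le\bar G(1-\bar G)\,p(1-p).$$
Define
$$F(t)=\frac{(1-b)t(1-t)}{1-(1-b)t},\qquad0\le t\le1.$$

- If $\bar G\ge1/2$, use the first bound when $p\le\bar G$ and the second when $p>\bar G$. Both give $H\le\bar G(1-\bar G)$, so the discrepancy is at most $F(\bar G)$ times the range.
- If $\bar G<1/2$, the second bound gives $H\le1/4$, so the discrepancy is at most $F(1/2)$ times the range.

Finally, with $w=1-(1-b)t$,
$$F(t)=\frac{1+b-w-b/w}{1-b}\le\frac{(1-\sqrt b)^2}{1-b}=\frac{1-\sqrt b}{1+\sqrt b}.$$
This proves (4).

For sharpness, let $J\to\infty$ through values for which $bJ$ is an integer. Put $k=(1-b)J-1$ and $\varepsilon=1/(4k\sqrt b)$. Use equal sizes and three sequences with probabilities $\varepsilon$, $1/2-\varepsilon$ and $1/2$. The periods, in order, are:

1. $bJ-1$ baseline periods;
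2. $k$ periods with only the first sequence treated, and $\Delta_j=1$;
3. one period with the first two sequences treated, and $\Delta_j=0$;
4. one period with all sequences treated.

By (3), the gaps in the second and third groups are
$$\frac kJ+\frac1{2J(1-\varepsilon)}\to1-b\qquad\text{and}\qquad\frac{1+2k\varepsilon}J\to0.$$
Their total overlap weights are proportional to $k\varepsilon(1-\varepsilon)\to1/(4\sqrt b)$ and $1/4$. Therefore
$$\Delta^{ATO}\to\frac1{1+\sqrt b},\qquad\underline\beta_Z\to\frac{\sqrt b}{1+\sqrt b}.$$
The difference tends to the constant in (4). $\square$

### B.3 Proof of Proposition 1

The two averages agree for all effects exactly when $g_j$ is constant on $\mathcal O$. Normalize $\sum_jn_j=1$, and put $t_r=\sum_{j:\pi_j=p_r}n_j$. The treated sets are nested, so (3) gives $\lambda_jg_j=f(\pi_j)$, where
$$f(p)=\sum_rt_r\{\min(p,p_r)-pp_r\}.$$
This function is piecewise linear and vanishes at 0 and 1. Its slope falls by $t_r$ at $p_r$.

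All gaps equal $g$ exactly when $f$ is the linear interpolant of $gp(1-p)$ at $p_0,\dots,p_{R+1}$. That interpolant has slope $g(1-p_r-p_{r+1})$ on $[p_r,p_{r+1}]$, so its slope falls by $g(p_{r+1}-p_{r-1})$ at $p_r$. A continuous piecewise linear function vanishing at both endpoints is determined by its slope changes. The condition is therefore $t_r=g(p_{r+1}-p_{r-1})$ for all $r$. $\square$

## C Proof of Theorem 3

Let $\eta_{zj}=\beta_{0j}+\beta_ZD_{zj}$ and $\hat T_{zj}=m^{-1}\sum_iI\{Z_i=z\}N_{ij}\bar Y_{ij}$. When the cluster intercepts are profiled out, $M_i$ cancels. Up to a term free of the parameters, the average quasi-log-likelihood is
$$\sum_{z,j}\hat T_{zj}\log\frac{n_j(D_{zj})\exp(\eta_{zj})}{\sum_ln_l(D_{zl})\exp(\eta_{zl})}.$$
This is also the profile Poisson log-likelihood of the table $\hat T$, with sequence, period and treatment effects and offset $\log n_j(D_{zj})$.

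For this proof, take $q_z\propto E[I\{Z_i=z\}M_i\zeta(Z_i,\mathbf N_i)]$. By B4, for some $C>0$,
$$\hat T_{zj}\xrightarrow{P}T_{zj}=Cq_zn_j(D_{zj})\mu_j(D_{zj})>0.$$
For a positive table, the Poisson log-likelihood is strictly concave in the linear predictor and tends to $-\infty$ as that predictor diverges. With $\beta_{01}=0$, the design matrix has full rank. The maximizer is therefore unique, and it is a smooth function of the table by the implicit function theorem. The law of large numbers, the central limit theorem and the delta method give convergence and asymptotic normality.

Write the fitted limiting table as
$$F_{zj}=f_zc_{zj},\qquad c_{zj}=q_z\,n_j(D_{zj})\,v_j\,\underline\theta^{\,D_{zj}},$$
where $f_z>0$ and $v_j>0$ are the fitted sequence and period factors. This table $c$ has the form (1), with period factors $v_jn_j(0)$ and $v_j\underline\theta\,n_j(1)$. Let $e$ be its residual in (2), and let $W_j$ be its weights in (10). Lemma 1 gives $W_j>0$ on $\mathcal O$.

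The Poisson score equations say that $T-F$ is orthogonal to the sequence indicators, the period indicators and $D$. It is thus orthogonal to $e$, which is a linear combination of them. The row equations in (6) also give
$$\sum_{z,j}e_{zj}F_{zj}=\sum_zf_z\sum_jc_{zj}e_{zj}=0.$$
Consequently,
$$0=\frac1C\sum_{z,j}e_{zj}T_{zj}=\sum_{z,j}c_{zj}e_{zj}\frac{\mu_j(D_{zj})}{v_j\underline\theta^{\,D_{zj}}}=\sum_{j\in\mathcal O}\frac{W_j}{v_j}\left\{\frac{\mu_j(1)}{\underline\theta}-\mu_j(0)\right\}.$$
The last equality holds because $c_{zj}e_{zj}$ sums to $W_j$ over the treated arm and to $-W_j$ over the control arm.

This is (5) with $\omega_j=W_j/v_j$. It expresses $\underline\theta$ as an average of the $\theta_j$ with positive weights proportional to $\omega_j\mu_j(0)$. $\square$

## D Verification of the counterexamples

### D.1 Section 6.1

Expected enrollment is proportional to the matrix $c$ below. Define also $\ell$:
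$$c=\begin{pmatrix}4&4&1\\1&1&4\\1&1&4\end{pmatrix},\qquad\ell=\frac1{15}\begin{pmatrix}10&-6&-4\\-15&5&10\\5&1&-6\end{pmatrix}.$$
The rows and columns of $\ell$ sum to zero, and $\sum_{z,j}\ell_{zj}D_{zj}=1$. Moreover,
$$15\,\ell_{zj}/c_{zj}=24D_{zj}+r_z+s_j,\qquad r=(-26.5,-20,0),\quad s=(5,1,-1.5).$$
Thus $\ell_{zj}$ is proportional to $c_{zj}e_{zj}$, and $\ell$ contains the limiting least squares coefficients of the cell means. Summing its treated entries within each period gives $(10,-1,6)/15$.

### D.2 Section 6.2

Randomize clusters to $(1,1,1,1)$, $(0,0,1,1)$ and $(0,0,0,1)$ with probabilities $1/9$, $2/9$ and $2/3$. Independently, give each cluster one of three equally likely enrollment profiles:
$$(0,0,1,\varepsilon),\qquad(1,0,\varepsilon,0),\qquad\delta\,(20,\rho,0,1).$$
Here $\varepsilon,\delta,\rho$ are positive rationals, and all sizes are multiplied by a common factor to make them integers. Let outcomes be binary, with $\mu_j(0)=0.05$ and $\mu_j(1)=0.05\,\theta_j$.

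As in Appendix C, the limit is a smooth Poisson fit on the nonempty cells of a table. Its rows are now the sequence-profile pairs. At $\theta_1=\dots=\theta_4=10$, the fit is exact and $\underline\theta=10$. Differentiating the score equations there gives a least squares problem with the expected counts as weights. Hence
$$\frac{\partial\log\underline\theta}{\partial\log\theta_2}=\frac{\kappa_2(1-g_2)}{\sum c\,e^2}.$$
Here $c$ is the table of expected counts, and $g_2$ is the difference between the $c$-weighted arm means of $a$ in period 2. It suffices to arrange $g_2>1$.

Let $\rho\to0$, then $\delta\to0$, then $\varepsilon\to0$. In each of the first two limits, eliminate the parameters that occur only in the vanishing cells. The remaining quadratic converges to one with a unique minimizer once $\gamma_1=0$ is fixed, so the minimizers converge.

After these two limits, the first profile alone determines $\gamma_4-\gamma_3$, and the second alone determines $\gamma_3-\gamma_1$. For a profile observed in periods $j<l$, the difference $\gamma_l-\gamma_j$ is the average of $D_{zl}-D_{zj}$ with weights $c_{zj}c_{zl}/(c_{zj}+c_{zl})$. As $\varepsilon\to0$, these weights become proportional to $P(Z_i=z)10^{D_{zl}}$. Therefore
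$$\gamma_4-\gamma_3\to\frac23,\qquad\gamma_3-\gamma_1\to\frac59,\qquad1-\gamma_4\to-\frac29.$$

Only the third profile is observed in period 2. In the limit, its row effects are averages of $D_{z1}$ and $-2/9$ with weights $20\cdot10^{D_{z1}}$ and $10$. They equal $178/189$ for the first sequence and $-14/189$ for the others. Thus $g_2\to64/63>1$.

Fix $\varepsilon,\delta,\rho$ with $g_2>1$. Raising $\theta_2$ slightly above 10 then moves $\underline\theta$ below 10. By continuity, the empty cells can also be given small positive sizes.

### D.3 Section 6.3

Let $\hat\mu_j(0)$ be the average of $\exp(\hat\beta_{0j}+\hat\alpha_i)$ over clusters. The estimator is
$$(\hat\theta-1)\frac{\sum_j\lambda_j\hat\mu_j(0)}{\sum_j\lambda_j},\qquad(\lambda_j)_j=(0,2/9,2/9,0).$$
Given the other coefficients, $\exp(\hat\alpha_i)$ is linear in the cluster total. Thus $\hat\mu_j(0)$ is a continuous function of the table $\hat T$. At $\Delta=0$ the fit to $T$ is exact, so the probability limit of the second factor tends to $(0.7+0.1)/2=0.4$ as $\Delta\to0$.

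Equation (5) gives
$$\underline\theta-1=\Delta\,\frac{\omega_2+\omega_3}{0.7\,\omega_2+0.1\,\omega_3}.$$
At $\Delta=0$, the table $c$ of Appendix C is proportional to $\mu_j(0)$. Formula (3) then gives $g_2=0.75$ and $g_3=0.45$, so $\omega_2:\omega_3=0.25:0.55$. These weights are continuous in $\Delta$. Hence
$$\frac{\Gamma(\Delta)}\Delta\to\frac{0.4\times0.8}{0.175+0.055}=\frac{32}{23}.\qquad\square$$
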